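\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\calM}{\mathcal{M}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{A sharp threshold at $k=N^{2/7}$ for learning diffusion semigroups\\ from nearest neighbor transition matrices on curves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine exactly when the powers of the $k$-nearest-neighbor transition matrix $P$, built from $N$ i.i.d.\ samples on an unknown closed curve, approximate the limiting diffusion semigroup. The matrix is not reversible. Existing convergence theorems compare it with the limit one step at a time and require $k\gg N^{2/3}$. We show that, for $k=o(N)$, the necessary and sufficient condition is $k\gg N^{2/7}$. When $k\asymp N^{2/7}$, the powers of $P$ converge to a random semigroup, that of a Brox diffusion in a Brownian potential of explicit strength. When $k\ll N^{2/7}$, the graph diffusion freezes. If in addition $k$ exceeds a fixed power of $\log N$, the graph is strongly connected, yet its stationary distribution condenses at one random point. At and above the threshold we also prove convergence for bounded measurable test functions, convergence of the spectrum, and uniform convergence of the stationary distribution. The exponent comes from an exact formula for the variance of the accumulated drift.
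\end{abstract}

\section{Introduction}

\paragraph{Overview}

Graph diffusion methods use the powers of a transition matrix $P$, computed from $N$ samples on a $d$-dimensional manifold $\calM$, in place of a diffusion semigroup $Q_t$ on $\calM$. For a Gaussian affinity of bandwidth $\sigma$, Cheng and Wu \cite{CW} proved that the error in
\begin{equation}\label{eq:goal}
P^nf\approx Q_tf,\qquad t=n\sigma^2,
\end{equation}
is at most $\sigma^2+(N\sigma^{d+2})^{-1/2}$ in $\infty$-norm, up to logarithms. They add up one-step errors, using the smoothing of $Q_t$ and the fact that $P$ is row-stochastic. This summation needs no symmetry, and they suggest carrying their techniques over to other constructions, among them $k$-nearest-neighbor ($k$NN) graphs.

The bound is void unless $N\sigma^{d+2}\to\infty$, although the graph is connected once $N\sigma^d\gg\log N$. For symmetric affinities, Dirichlet forms give spectral convergence inside this gap \cite{GGHS}. Without symmetry that tool is missing, and one may ask whether the gap reflects the proof or the graph diffusion itself.

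The basic non-symmetric example is the walk that jumps from a sample to one of its $k$ nearest neighbors. It is known to converge when $k\gg N^{2/(d+2)}(\log N)^{d/(d+2)}$ \cite{THJ,HSJ}, which is again the one-step condition. On the other hand, the experiments in \cite{HSJ} recover the sampling density from its stationary distribution with $k$ as low as $\log N$. We settle the question for $d=1$. The threshold is neither $N^{2/3}$ nor $\log N$.

\paragraph{Main results}

Let $\calM$ be a smooth closed curve in $\R^D$ with a positive $C^2$ sampling density $p$. Let $P$ be the $k$NN transition matrix, with $1\le k=o(N)$. The expected limit \cite{THJ} is
\begin{equation}\label{eq:L}
Q_t=e^{t\calL},\qquad \calL=p^{-2}(\Delta+2\nabla\log p\cdot\nabla),\qquad \sigma^2=\frac{k^2}{24N^2}.
\end{equation}
For uniform $p$ this is the heat semigroup, up to a constant time change. The behavior of $P^n$ is decided by
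\begin{equation}\label{eq:gamma}
\gamma_N:=\frac{144}{\sqrt{2\pi}}\,\frac{N}{k^{7/2}}.
\end{equation}
Theorem \ref{thm:main} shows that for continuous $f$, in $\infty$-norm and in probability,
\[
P^{\lfloor t/\sigma^2\rfloor}f\ \longrightarrow\
\begin{cases}
Q_tf, & \gamma_N\to0,\\
Q^V_tf, & \gamma_N\to\gamma\in(0,\infty),\\
f, & \gamma_N\to\infty.
\end{cases}
\]
Here $Q^V_t$ is the diffusion semigroup in the potential $V=-3\log p+\sqrt\gamma B$, and $B$ is a Brownian motion along the curve, suitably coupled with the samples. Thus \eqref{eq:goal} holds if and only if $k/N^{2/7}\to\infty$, with no logarithmic gap.

Theorem \ref{thm:stationary} treats the stationary distribution $\pi$, for $k$ above a fixed power of $\log N$. Above the threshold, $N\pi_i$ converges uniformly to a multiple of $p(x_i)^3$. The error has exact order $\sqrt N k^{-7/4}$ when $N^{2/7}\ll k\le N^{2/5-\delta_0}$. Below the threshold, $\pi$ converges to a point mass at a random location. Theorem \ref{thm:rough} covers bounded measurable $f$ and the spectrum.

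For a sense of scale, $\gamma_N\approx0.011$ at $(N,k)=(2000,100)$ and $\gamma_N\approx440$ at $(N,k)=(10^5,15)$. Our results concern closed curves and unweighted edges only.

\paragraph{Notation}

Limits are taken as $N\to\infty$, and ``w.h.p.'' means with probability tending to one. The symbols $O_P,o_P$ have their usual meaning. Constants $c,C>0$ depend at most on $(\calM,p)$ unless stated otherwise. We put $\Lambda=\log^2N$, and $A\lesssim B$ means $A\le C\Lambda^{m}B$ for an absolute constant $m$. The vector of values of $f$ on the samples is $\rho_Xf$. For a sequence $w$, we write $\nabla w_b=w_{b+1}-w_b$.

\subsection{Attempt by summing one-step errors}

This subsection is heuristic and is not used in the proofs. Number the samples in their order along the curve. A step from $i$ has variance about $k^2/12$. Its mean is about $s_i$, half the difference between the numbers of right and left neighbors, which has size $\sqrt k$. Adding up $|s_i|$ over $N^2/k^2$ steps gives a fraction $N/k^{3/2}$ of the curve. This is the known condition $k\gg N^{2/3}$.

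In one dimension, however, a drift acts through its potential, here roughly $-24k^{-2}\sum_is_i$. If each block of $k$ samples adds an independent centered amount $k^{-\beta}$ to the potential, the threshold is $k=N^{1/(2\beta+1)}$. One may try to find $\beta$ by expanding in the relative density fluctuation $k^{-1/2}$. The linear term telescopes. So does the quadratic term, because a translation-invariant quadratic form is unchanged by reflection while the potential increment changes sign. This suggests $\beta=3/2$.

That prediction is also wrong. The neighborhood has a sharp edge whose position fluctuates by $\sqrt k$ samples. The left-right imbalance among those samples has size $k^{1/4}$ and is missed by the expansion. It gives $\beta=5/4$, and hence $k=N^{2/7}$. We compute the variance of $\sum_i s_i$ exactly in Lemma \ref{lemma:variance}. In Lemma \ref{lemma:potential} we show that all corrections to this potential have lower order.

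\subsection{Related works}

\paragraph{Nearest neighbor and directed graphs}
Symmetrized $k$NN graphs are analyzed in \cite{CGT,CTW}. For directed graphs, generator and semigroup convergence was proved in \cite{THJ}; see also \cite{GNT,YCO,DBK}. These results all rest on pointwise consistency of the generator. Density estimation from the unweighted $k$NN graph was posed in \cite{vLA} and solved there for $d=1$ and $k\gg N^{2/3}(\log N)^{1/3}$. The estimator based on $\pi$ is from \cite{HSJ}, which works on Euclidean domains and assumes equicontinuity of $N\pi$. Confinement of nearest neighbor walks to finite sets is studied in \cite{BCGT}. The freezing found here also occurs on strongly connected graphs.

\paragraph{Random walks in random environment}
Trapping by a random potential is due to Sinai \cite{Sinai}, and the continuum model to Brox \cite{Brox}. Seignourel \cite{Seignourel} obtained the latter from nearest-site walks in a weak i.i.d.\ environment. For bounded jumps, potentials and harmonic coordinates were developed in \cite{BG,DG}, and we follow that general strategy. In our setting the jump range diverges, and the potential is of much smaller order than the local drift suggests. Our construction of the harmonic coordinate uses the duality of monotone chains of Siegmund \cite{Siegmund}.

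\section{Semigroup approximation on a curve}

\subsection{Set-up and assumptions}

\begin{assumption}\label{assump:data}
$\calM\subset\R^D$ is a compact connected embedded $C^\infty$ curve without boundary. The samples $x_1,\dots,x_N$ are i.i.d.\ with a positive density $p\in C^2(\calM)$.
\end{assumption}

\begin{assumption}\label{assump:k}
$k=k(N)\ge1$ and $k/N\to0$.
\end{assumption}

Both assumptions are in force throughout. Set $P_{ij}=1/k$ if $x_j$ is one of the $k$ samples other than $x_i$ closest to $x_i$ in $\R^D$, and $P_{ij}=0$ otherwise. We write $K=k+1$.

\paragraph{The limit semigroups}
Parametrize $\calM$ by a $1$-periodic map $\Gamma$ with $|\Gamma'|=1/(p\circ\Gamma)$. This identifies $\calM$ with $\R/\Z$ and the data distribution with Lebesgue measure. For continuous $V:\R\to\R$ with $V(u+1)-V(u)$ constant, let
\[
S(u)=\int_0^ue^{V},\qquad \calL_Vf=e^V(e^{-V}f')'.
\]
The domain of $\calL_V$ consists of the periodic functions $f=F\circ S$ with $F\in C^2$, and then $\calL_Vf=e^{2V}F''\circ S$. This operator generates a Feller semigroup $Q_t^V$ on $C(\calM)$, that of the diffusion with scale $S$ and speed measure $e^{-V}du$, taken mod $1$. Its invariant probability density is
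\begin{equation}\label{eq:varpi}
\varpi_V(u)\ \propto\ e^{-V(u)}\int_u^{u+1}e^{V(w)}\,dw .
\end{equation}
The operator in \eqref{eq:L} is $\calL_{V_0}$ with $V_0=-3\log p\circ\Gamma$. We let $B$ be a standard Brownian motion on $[0,1]$, extended by $B(u+1)=B(u)+B(1)$.

\paragraph{Windows}
Let $E_1,\dots,E_N$ be i.i.d.\ standard exponentials, extended periodically to $\Z$, and let $u_0$ be an independent uniform variable on $[0,1]$. Put $y_0=0$, $y_i-y_{i-1}=E_i$ and $u_i=u_0+y_i/y_N$. The points $x_i=\Gamma(u_i)$ are distributed as the sample listed in cyclic order. We lift $P$ to an $N$-periodic chain on $\Z$.

Put $\ell_a=u_{a+K}-u_a$. Then $\max_a\ell_a\to0$ in probability. So w.h.p.\ each $i$ and its $k$ neighbors form a window $\{a(i),\dots,a(i)+k\}$. If $a<i<a+K$, this window contains exactly one of $a$ and $a+K$, namely the index of the point nearer to $x_i$.

Let $m_a\in(u_a,u_{a+K})$ be the parameter of the point equidistant from $x_a$ and $x_{a+K}$, and let $j(a)=\max\{i:u_i<m_a\}$. Then
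\begin{equation}\label{eq:dual}
a(i)\le a\iff i\le j(a).
\end{equation}
In particular $a(\cdot)$ is nondecreasing. Define the centered offsets
\[
s_i=a(i)+k/2-i,\qquad \zeta_a=j(a)-a-k/2 .
\]
From $j(a(i)-1)<i\le j(a(i))$ we get
\begin{equation}\label{eq:s-zeta}
-\zeta_{a(i)}\le s_i\le-\zeta_{a(i)-1}.
\end{equation}
For $q\in\Z$ let $\beta_q(b)=\sum_{i<b}(a(i)+q-b)_++\sum_{i\ge b}(b-a(i)-q)_+$. Termwise subtraction and \eqref{eq:dual} give
\begin{equation}\label{eq:area}
\beta_q(b+1)-\beta_q(b)=\big(a(b)+q-b\big)+\big(j(b-q)-b\big)=s_b+\zeta_{b-q}.
\end{equation}

\paragraph{The flat model}
Replacing $m_a$ by $m_a^0=(u_a+u_{a+K})/2$ defines a sequence $\zeta^0$, which describes the round circle with uniform density. The variable $\zeta^0_a$ is a function of $E_{a+1},\dots,E_{a+K}$, and it changes sign when their order is reversed. Hence
\begin{equation}\label{eq:symmetry}
(\zeta^0_{b+n})_{n\in\Z}\ \text{ has the law of }\ (-\zeta^0_{b-n})_{n\in\Z}.
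\end{equation}
Chord length and arc length agree up to third order, and arc length has derivative $1/(p\circ\Gamma)$. Taylor expansion therefore gives
\begin{equation}\label{eq:midpoint}
m_a-m_a^0=\tfrac1{24}V_0'(u_a)\ell_a^2+O(\ell_a^3).
\end{equation}
If $\ell_a$ exceeds a small fixed constant, we set $m_a=m_a^0$. Then \eqref{eq:midpoint} always holds.

Most of the analysis concerns the range
\begin{equation}\label{eq:range}
k\ge\log^{C_0}N,
\end{equation}
where $C_0$ is a large absolute constant. Let $\calE$ be the event that $|y_i-y_{i'}-(i-i')|\le\Lambda|i-i'|^{1/2}$ whenever $|i-i'|\le N$. Bernstein's inequality gives $\Pr(\calE^c)\le CN^2e^{-c\Lambda}$. In the flat model $y_{j(a)}\le(y_a+y_{a+K})/2\le y_{j(a)+1}$. With \eqref{eq:midpoint}, this shows that on $\calE$, under \eqref{eq:range},
\begin{equation}\label{eq:holder}
|\zeta^0_a|\le C\Lambda\sqrt K,\qquad
|\zeta^0_a-\zeta^0_{a'}|\le C\Lambda^2|a-a'|^{1/2},\qquad
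|\zeta_a-\zeta^0_a|\le C(K^2/N+\Lambda^2).
\end{equation}
Thus $|\zeta_a|,|\zeta^0_a|,|s_i|\le\eps_NK$, where
\[
\eps_N:=C(\Lambda K^{-1/2}+K/N)\to0 .
\]

\subsection{Window kernel estimates}

For real $z$ define
\[
U(z)=\frac1K\min\Big\{1,\Big(\frac{K+1}2-|z|\Big)_+\Big\},\qquad
\nu=\sum_{n\in\Z}n^2U(n)=\frac{K^2}{12}+O(1),\qquad \alpha=\frac2\nu .
\]
For every $z$, the sequence $U(\cdot-z)$ is a probability distribution on $\Z$. When $z\in\Z+k/2$, it is uniform on the window centered at $z$. We also write $U$ for convolution with $(U(n))_{n\in\Z}$. The next lemma describes the response to shifting one window.

\begin{lemma}\label{lemma:kernel}
Let $K$ be large. There are an even function $\Phi$ on $\R$ with $(I-U)\Phi=U(\cdot)$, and an odd sequence $A_1$ with $|A_1(n)|\le CK^{-2}e^{-c|n|/K}$, such that the following holds. For $K^{-1}\le\eps\le1$ put
\[
R(n,z)=\Phi(n-z)-\Phi(n)-\sgn(n)z/\nu,\qquad R^*(n)=\sup_{|z|\le\eps K}|R(n,z)|.
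\]
Then
\begin{itemize}
\item[(i)] $\sum_ne^{c|n|/K}R^*(n)\le C\eps$;
\item[(ii)] $\sum_ne^{c|n|/K}|R(n,z)-R(n,z')|\le C|z-z'|/K$ for $|z|,|z'|\le K$;
\item[(iii)] $\sum_n\sup_{|z|\le\eps K}\big|R(n,z)-U(n-z)+U(n)-A_1(n)z\big|\le C\eps^2$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lemma:kernel}]
Consider $\hat U(\theta)=\sum_nU(n)e^{-\mathrm in\theta}$ for $|\mathrm{Re}\,\theta|\le\pi$ and $|\mathrm{Im}\,\theta|\le c/K$. Summation by parts gives $|\hat U|\le C/(1+K|\theta|)$, and Taylor expansion gives $\hat U=1-\nu\theta^2/2+O(K^4|\theta|^4)$.

For real $\theta$ with $K|\theta|$ bounded below, $1-\hat U=\sum_n U(n)(1-\cos n\theta)$ is bounded below. Since $|\hat U'|\le CK$, we get $|1-\hat U|\ge c\min\{1,K^2|\theta|^2\}$ on the whole strip if $c$ is small. Hence
\[
\hat w(\theta):=\frac{\hat U^2}{1-\hat U}-\frac1{\nu(1-\cos\theta)}
\]
is analytic there and bounded by $C(1+K|\theta|)^{-2}$.

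Shifting the contour gives $|w(n)|\le CK^{-1}e^{-c|n|/K}$. Plancherel's identity on the shifted contours gives $\sum_n e^{2c|n|/K}|\nabla w(n)|^2\le CK^{-3}$, so $\sum_n|\nabla w(n)|\le C/K$.

Let $\psi(n)=U(n)+w(n)-|n|/\nu$. The finitely supported sequence $(I-U)(-|\cdot|)$ has transform $(1-\hat U)/(1-\cos\theta)$. It follows that $(I-U)(\delta_0+\psi)=\delta_0$. Define
\[
\Phi=U+\Phi_1,\qquad \Phi_1(z)=\sum_n\psi(n)U(z-n).
\]
Almost everywhere, $\Phi_1'(z)=(\psi(n+K)-\psi(n))/K$, where $n$ is the integer nearest to $z-K/2$. So $\Phi_1'$ has total variation at most $CK^{-2}$, and
\[
|\Phi_1'(n-z)+\sgn(n)/\nu|\le CK^{-2}e^{-c|n|/K}\qquad\text{for }|z|\le K.
\]
Now
\[
R(n,z)=U(n-z)-U(n)-\int_0^z\big(\Phi_1'(n-z')+\sgn(n)/\nu\big)\,dz'.
\]
The difference $U(n-z)-U(n)$ is at most $1/K$ in modulus, and it vanishes unless $\big||n|-K/2\big|\le|z|+1$. Also $\sum_n|U'(n-z)|\le2/K$. This proves (i) and (ii).

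For (iii), take $A_1(n)=-\frac12(\Phi_1'(n+)+\Phi_1'(n-))-\sgn(n)/\nu$. The $n$-th error is at most $\eps K$ times the variation of $\Phi_1'$ on $[n-\eps K,n+\eps K]$. Sum over $n$.
\end{proof}

\subsection{One-step analysis}

The variables $\zeta^0_a$ have variance $k/4$ and range of dependence $k$, so their sums could have variance of order $k^2$ per term. The true order is $\sqrt k$.

\begin{lemma}\label{lemma:variance}
Fix $k$ and build $\zeta^0$ from an infinite i.i.d.\ sequence $(E_i)$. For a unit Poisson process on $\R$, let $r_k$ be the distance from $0$ to its $k$-th nearest point, and $l_k$ the distance to its $k$-th point on the left. Then
\[
\varsigma_k^2:=\sum_{a\in\Z}\Cov(\zeta^0_0,\zeta^0_a)=\frac18\,\E|2r_k-l_k| .
\]
As $k\to\infty$, $\varsigma_k^2\sim\sqrt{k/(32\pi)}$.
\end{lemma}

For $k=1$ the formula gives $1/12$, the classical variance per site of the number of descents in a random permutation. Note that $\alpha^2N\varsigma_k^2\sim\gamma_N$ as $k\to\infty$.

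\begin{proof}[Proof of Lemma \ref{lemma:variance}]
Let $X$ be the Poisson process. Let $s(y;X)$ be half the number of right points minus half the number of left points among the $k$ points of $X$ nearest to $y$. Put
\[
T_L=\sum_{y\in X\cap[0,L]}s(y;X\setminus\{y\}).
\]
By \eqref{eq:area} with $q=0$, $-T_L$ equals, up to $O(K^2)$, the sum of the first $|X\cap[0,L]|$ variables $\zeta^0_a$ built from the positive points of $X$. Replacing the number of terms by $\lfloor L\rfloor$ costs $o(\sqrt L)$ in $L^2$. Indeed, the two numbers differ by at most $L^{2/3}$ outside an event of stretched exponentially small probability, and Doob's inequality applies in each residue class mod $K$. Thus $\varsigma_k^2=\lim_{L\to\infty}\E T_L^2/L$.

Let $r_m(y)$ be the distance from $y$ to its $m$-th nearest point of $X$. Then $-r_m'(y)=\pm1$ is the side on which that point lies. Hence $s=-\frac12\sum_{m\le k}r_m'$, and $\int_0^Ls(y;X)\,dy$ is bounded in $L^2$ uniformly in $L$. For fixed $y$ the sides are independent fair signs, so $\E s(y;X)^2=k/4$. Lemma \ref{lemma:isometry} gives
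\begin{equation}\label{eq:iso}
\varsigma_k^2=\frac k4+\lim_{L\to\infty}\frac2L\,\E\iint_{0<y<z<L}D_zs(y)\,D_ys(z)\,dy\,dz,
\end{equation}
where $D_z$ is the change caused by adding a point at $z$.

A point added within distance $r_k(y)$ of $y$ displaces the $k$-th neighbor. Therefore
\[
D_zs(y)=\tfrac12\big(\sgn(z-y)+r_k'(y)\big)\mathbf 1\{|z-y|<r_k(y)\}.
\]
Let $\phi_\pm(y)=y\pm r_k(y)$. Both maps are continuous and nondecreasing. For $y<z$,
\[
D_zs(y)\,D_ys(z)=-\tfrac14\phi_+'(y)\phi_-'(z)\,\mathbf 1\{z<\phi_+(y),\ \phi_-(z)<y\}.
\]
Dropping the restriction $z<L$ changes the expectation in \eqref{eq:iso} by a bounded amount. The integral over $z$ is then $-\frac14\phi_+'(y)$ times
\[
\min\{\phi_-(\phi_+(y)),y\}-\phi_-(y)=r_k(y)-\big(r_k(\phi_+(y))-r_k(y)\big)_+ .
\]
Substitute $w=\phi_+(y)$. Where $\phi_+'(y)\ne0$, the $k$-th neighbor of $y$ lies on the left. So $2r_k(y)$ is the distance from $w$ to the $k$-th point on its left. By stationarity,
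\[
\varsigma_k^2=\frac k4-\frac12\E\Big[\frac{l_k}2-\Big(r_k-\frac{l_k}2\Big)_+\Big].
\]
Both $2r_k$ and $l_k$ have the Gamma law with mean and variance $k$. This gives the formula.

By the functional central limit theorem for $X$, the pair $(2r_k-k,\ l_k-k)/\sqrt k$ converges in law to minus the white noise masses of $[-\frac12,\frac12]$ and $[-1,0]$. So $(2r_k-l_k)/\sqrt k$ is asymptotically standard normal. It is bounded in $L^2$, and its mean modulus tends to $\sqrt{2/\pi}$.
\end{proof}

We return to the periodic model and put $Y_n=\sum_{a=0}^{n-1}\zeta_a^0$.

\begin{lemma}\label{lemma:clt}
Assume \eqref{eq:range}.
\begin{itemize}
\item[(i)] $\max_{n\le N}\alpha|Y_n|=O_P(\sqrt{\gamma_N}+\eps_N)$.
\item[(ii)] If $k\le N^{2/5-\delta_0}$ for a fixed $\delta_0>0$, then $(\alpha Y_{\lfloor Nu\rfloor}/\sqrt{\gamma_N})_{0\le u\le1}$ converges in law to $B$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lemma:clt}]
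Clip $\zeta^0_a$ at $\pm C\Lambda\sqrt K$. This keeps the mean zero and changes nothing on $\calE$. It alters all variances below by $o(1)$. Any $K$ consecutive terms now contribute $O(\Lambda K^{3/2})$, which is negligible in both claims.

We discard the last $K$ terms. The others have the same law as in Lemma \ref{lemma:variance}, and terms at distance $K$ or more are independent. So $\Var Y_n=n\varsigma_k^2+O(K^3)$.

Suppose $\lambda^2\ge2\max_{n\le L}\Var Y_n$. The event that a level is first passed at time $n$ is independent of $Y_L-Y_{\min(n+K,L)}$. This increment has modulus at most $\lambda$ with probability at least $1/2$. Hence
\begin{equation}\label{eq:ottaviani}
\Pr\Big(\max_{n\le L}|Y_n|>2\lambda+C\Lambda K^{3/2}\Big)\le2\Pr(|Y_L|>\lambda).
\end{equation}
Chebyshev's inequality gives (i).

In (ii), $K^3=o(N\varsigma_k^2)$. For a sum of $n\asymp N$ terms, the quantity in Lemma \ref{lemma:janson} is at most $CN^{1/m}\Lambda K^{5/4}N^{-1/2}$, which tends to zero for large $m$. So the increments are asymptotically normal with the right variances. They become independent after deleting $K$ terms between them. Tightness follows from \eqref{eq:ottaviani} and the normal limit, as in the proof of Donsker's theorem.
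\end{proof}

The curve and the density contribute the deterministic potential $V_0$.

\begin{lemma}\label{lemma:density}
Assume \eqref{eq:range}. Then $\alpha\sum_{a=0}^{N-1}|\zeta_a-\zeta_a^0|=O_P(1)$, and
\[
\max_{n\le N}\Big|\alpha\sum_{a=0}^{n-1}(\zeta_a-\zeta^0_a)-V_0(u_n)+V_0(u_0)\Big|=O_P(\eps_N).
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lemma:density}]
The last $K$ terms contribute $O(\eps_N)$ on $\calE$, and we discard them. Fix a residue class mod $K$. Condition on $u_0$ and on the $u_a$ with $0\le a\le N$ in that class. The $k$ points in each interval $(u_a,u_{a+K})$ are then i.i.d.\ uniform, independently over the intervals.

So along the class the variables $\zeta_a-\zeta_a^0$ are independent. Each is a fixed sign times a binomial variable with parameters $k$ and $|m_a-m_a^0|/\ell_a\le C\ell_a$. Their absolute means and their variances both add up to at most $Ck$. Summing over the $K$ classes gives the first claim.

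By \eqref{eq:midpoint}, the conditional mean of $\zeta_a-\zeta^0_a$ is
\[
\tfrac k{24}\big(V_0(u_{a+K})-V_0(u_a)\big)+O(k\ell_a^2).
\]
On $\calE$, the sum of these means over $a<n$ in the class telescopes to $\frac k{24}(V_0(u_n)-V_0(u_0)+O(K/N))$. By Doob's inequality, the maximal deviation from the sum of the means has expectation at most $C\sqrt k$. Sum over the classes and use $\alpha kK/24=1+O(1/K)$.
\end{proof}

\subsection{Multi-step analysis}

We now construct a harmonic function of $P$. Its derivative is a zero-flux invariant measure of a dual chain. Zero flux means that equal mass crosses each cut of $\Z$ in the two directions. The next lemma is deterministic.

\begin{lemma}\label{lemma:harmonic}
There is $\eps_0>0$ such that the following holds for $K^{-1}\le\eps\le\eps_0$. To each real sequence with $\|\zeta\|_\infty\le\eps K$ one can attach sequences $v$ and $G>0$, not depending on $\eps$, with these properties.
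\begin{itemize}
\item[(i)] $G$ is a zero-flux invariant measure for the chain that moves from $a$ to $b$ with probability $U(b-a-\zeta_a)$. Moreover $|v_b|\le C\eps/K$, and $\log(G_n/G_m)=\sum_{m\le b<n}v_b+O(\eps)$ for $m\le n$.
\item[(ii)] With $J_b=\sum_aU(b-a-\zeta_a)-1$,
\[
v_b=\alpha\zeta_b\big(1+J_b+(A_1*\zeta)_b\big)+O(\eps^3/K).
\]
\item[(iii)] The map $\zeta\mapsto v$ commutes with shifts. Replacing $(\zeta_a)$ by $(-\zeta_{-a})$ changes the sign of $v_0$. Changing $\zeta$ outside $[-L,L]$ changes $v_0$ by at most $Ce^{-cL/K}$.
\item[(iv)] If $\zeta$ and $\zeta'$ are $N$-periodic, then $G_{b+N}/G_b$ is constant and, with sums over one period,
\[
\sum_b\big|(v_b-\alpha\zeta_b)-(v'_b-\alpha\zeta'_b)\big|\le C\eps\,\alpha\sum_b|\zeta_b-\zeta_b'| .
\]
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lemma:harmonic}]
\noindent Step 1. A fixed point.

Given $g$ with $\|g-1\|_\infty\le1/2$, put $\kappa_b=\zeta_bg_b/\nu=O(\eps/K)$. Define $\bar G$ and $\Psi$ by
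\begin{equation}\label{eq:fixed}
\bar G_0=1,\qquad \bar G_{b+1}(1-\kappa_{b+1})=\bar G_b(1+\kappa_b),\qquad
\Psi_b=1+\sum_aR(b-a,\zeta_a)\,g_a\frac{\bar G_a}{\bar G_b}.
\end{equation}
We have $|\log(\bar G_a/\bar G_b)|\le C\eps|a-b|/K$. Lemma \ref{lemma:kernel}(i) gives $\|\Psi-1\|_\infty\le C\eps$. For two pairs $(g,\zeta)$ and $(g',\zeta')$,
\begin{multline}\label{eq:lip}
|\Psi_b-\Psi_b'|\le C\sum_ae^{C\eps|a-b|/K}\Big\{|R(b-a,\zeta_a)-R(b-a,\zeta'_a)|\\
+R^*(b-a)\Big(|g_a-g_a'|+\sum_{n\text{ between }a,b}\Big[\frac\eps K|g_n-g_n'|+\frac{|\zeta_n-\zeta_n'|}{K^2}\Big]\Big)\Big\},
\end{multline}
where the inner sum includes $a$ and $b$. For $\zeta=\zeta'$, this shows that $g\mapsto\Psi$ is a contraction in $\ell^\infty$ with constant $C\eps$. Let $g=1+O(\eps)$ be its fixed point, and put
\[
G=g\bar G,\qquad v_b=\log\frac{1+\kappa_b}{1-\kappa_b}=\alpha\zeta_bg_b+O(|\kappa_b|^3).
\]
The two estimates in (i) follow.

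\medskip\noindent Step 2. Proof of (ii)--(iv).

Replacing $g_a\bar G_a/\bar G_b$ by $1$ in \eqref{eq:fixed} costs $O(\eps^2)$. Lemma \ref{lemma:kernel}(iii) then gives $g=1+J+A_1*\zeta+O(\eps^2)$, which proves (ii).

The symmetries in (iii) follow from uniqueness of the fixed point and $R(-n,-z)=R(n,z)$. If $\zeta=\zeta'$ on $[-L,L]$, multiply \eqref{eq:lip} by $e^{-c'|b|/K}$ with $c'$ small and take the supremum. After absorbing the terms in $g-g'$, we get
\[
\sup_be^{-c'|b|/K}|g_b-g_b'|\le Ce^{-c'L/K}.
\]
This completes (iii).

If $\zeta$ is periodic, so is $g$, and $G_{b+N}/G_b$ is constant. Summing \eqref{eq:lip} over a period and using Lemma \ref{lemma:kernel}(i),(ii) gives $\sum_b|g_b-g'_b|\le CK^{-1}\sum_b|\zeta_b-\zeta_b'|$. As a function of $(\zeta_b,g_b)$, the quantity $v_b-\alpha\zeta_b$ has partial derivatives $O(\alpha\eps)$ and $O(\alpha\eps K)$. This proves (iv).

\medskip\noindent Step 3. Invariance and zero flux.

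By \eqref{eq:fixed},
\[
G_b=\bar G_b+\sum_aR(b-a,\zeta_a)G_a,\qquad \nabla\bar G_b=(\zeta_bG_b+\zeta_{b+1}G_{b+1})/\nu .
\]
Suppose first that $\zeta$ has finite support. Then $\bar G_b-\sum_a\sgn(b-a)\zeta_aG_a/\nu$ is constant, so
\[
G_b=\text{const}+\sum_a\big(\Phi(b-a-\zeta_a)-\Phi(b-a)\big)G_a .
\]
Applying $I-U$ gives $G_b=\sum_aG_aU(b-a-\zeta_a)$. Thus $G$ is invariant, and its flux is the same across every cut. Far to the right the kernel is symmetric and $G$ tends to a constant, so the flux is zero.

For general $\zeta$, apply this to $\zeta\mathbf 1_{[-L,L]}$ and let $L\to\infty$. By Step 2 the measures converge pointwise. Each identity involves finitely many terms, so it passes to the limit.
\end{proof}

Assume \eqref{eq:range} and work on $\calE$. Apply the lemma to the offsets of the graph, with $\eps=\eps_N$. Choose $H$ with $\nabla H=G$ and set $h(i)=H(a(i))$.

The dual chain moves from $a$ to a uniform point of $\{j(a)-k,\dots,j(a)\}$. By \eqref{eq:dual}, its probability $\theta(a,b)$ of landing below $b$ equals the fraction of $i\in\{b,\dots,b+k\}$ with $a(i)>a$. Zero flux therefore gives
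\[
\frac1K\sum_{i=b}^{b+k}h(i)-H(b)=\sum_{a\ge b}G_a\theta(a,b)-\sum_{a<b}G_a(1-\theta(a,b))=0 .
\]
Taking $b=a(i)$ shows that $h(i)$ is the average of $h$ over the window of $i$. With Lemma \ref{lemma:harmonic}(i), we conclude that $h$ is nondecreasing and
\begin{equation}\label{eq:h}
Ph=h,\qquad h(i')-h(i)=G_i\big(i'-i+O(\eps_NK)\big)\quad\text{for }|i'-i|\le2K .
\end{equation}
In particular,
\begin{equation}\label{eq:hvar}
\sum_{i'}P_{ii'}\big(h(i')-h(i)\big)^2=\frac{K^2G_i^2}{12}\big(1+O(\eps_N)\big).
\end{equation}
It remains to identify $\log G$.

\begin{lemma}\label{lemma:potential}
Assume \eqref{eq:range}. Then
\[
\max_{0\le n\le N}\Big|\log\frac{G_n}{G_0}-V_0(u_n)+V_0(u_0)-\alpha Y_n\Big|=o_P(\sqrt{\gamma_N})+O_P(\eps_N).
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lemma:potential}]
Steps 1--3 concern the flat model. There we drop the superscript $0$, work on $\calE$, and use Lemma \ref{lemma:harmonic} with $\eps=C\Lambda K^{-1/2}$.

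\medskip\noindent Step 1. Linearizing the edge term.

Let $|q-K/2|\le1$ and $e^q_i=s_i+\zeta_{i-q}$. We claim that for every interval $I$ with $|I|\le K$,
\begin{equation}\label{eq:e}
\Big|\sum_{i\in I}e^q_i\Big|\lesssim\sqrt{K|I|}.
\end{equation}
Since $|a(i)-(i-q)|\lesssim\sqrt K$, the bounds \eqref{eq:s-zeta} and \eqref{eq:holder} give $|e^q_i|\lesssim K^{1/4}$. This proves \eqref{eq:e} for $|I|\le\sqrt K$.

In $\beta_q(b)$, only terms with $|i-b|\lesssim\sqrt K$ are nonzero. For these, $a(i)+q-i$ differs from $-\zeta_{b-q}$ by $\lesssim K^{1/4}$. Hence $|\beta_q(b)-\zeta_{b-q}^2/2|\lesssim K^{3/4}$. By \eqref{eq:area} and \eqref{eq:holder}, the sum in \eqref{eq:e} is $\lesssim\sqrt{K|I|}+K^{3/4}$. This proves the claim for longer $I$.

We next use the dyadic argument for Young integrals. For any shift $m$, let
\[
\Sigma(I)=\sum_{b\in I}(\zeta_b-\zeta_{\min I})\,e^q_{b+m}.
\]
If $I',I''$ are the left and right halves of $I$, then
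\[
|\Sigma(I)-\Sigma(I')-\Sigma(I'')|=|\zeta_{\min I''}-\zeta_{\min I}|\,\Big|\sum_{b\in I''}e^q_{b+m}\Big|\lesssim\sqrt K\,|I| .
\]
There are $O(\log K)$ levels of halving, and $\Sigma$ vanishes on singletons. With \eqref{eq:e}, this gives
\begin{equation}\label{eq:young}
\Big|\sum_{b\in I}\zeta_be^q_{b+m}\Big|\lesssim K^{3/2}\qquad\text{for }|I|\le K .
\end{equation}

By \eqref{eq:dual}, the number of $a$ with $b\le j(a)\le b+k$ is $a(b+K)-a(b)$. So $KJ_b=s_{b+K}-s_b$. Let $q=\lfloor K/2\rfloor$ and $A_0=(\delta_q-\delta_{-q})/K$. Then
\[
K(J-A_0*\zeta)_b=e^{K-q}_{b+K}-e^q_b .
\]
Put $A=A_0+A_1$ and
\[
\xi_b=v_b-\alpha\zeta_b-\alpha\zeta_b(A*\zeta)_b .
\]
Lemma \ref{lemma:harmonic}(ii) and \eqref{eq:young} yield
\begin{equation}\label{eq:block}
\Big|\sum_{b\in I}\xi_b\Big|\lesssim K^{-3/2}\qquad\text{for }|I|\le K .
\end{equation}

\medskip\noindent Step 2. The quadratic term cancels.

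The sequence $A$ is odd and $\sum_m|mA(m)|\le C$. In $\alpha\sum_{0\le b<n}\sum_aA(b-a)\zeta_a\zeta_b$, the terms with $0\le a<n$ cancel in pairs. The other terms total at most $C\alpha(\eps K)^2\le C\eps^2$.

\medskip\noindent Step 3. The remainder averages out.

The formula for $\xi_b$ makes sense for any real sequence bounded by $\eps K$. Let $\tilde\xi_b$ be its value on the sequence obtained by clipping $\zeta$ at $\pm\eps K$ and setting it to zero outside $[b-\Lambda K,b+\Lambda K]$. Then $\tilde\xi_b$ is defined on the whole probability space and is $O(1/K)$.

By Lemma \ref{lemma:harmonic}(iii), $|\tilde\xi_b-\xi_b|\le Ce^{-c\Lambda}$ on $\calE$. Each of the three terms of $\tilde\xi_b$ changes sign under the reflection in \eqref{eq:symmetry}. Therefore $\E\tilde\xi_b=0$.

Sum $\tilde\xi_b$ over consecutive blocks of length $K$, and clip each block sum at twice the bound in \eqref{eq:block}. This changes nothing on $\calE$, and the means become $O(N^2e^{-c\Lambda})$. Each block sum depends on $O(\Lambda K)$ cyclically consecutive $E_i$. So the blocks split into $O(\Lambda)$ families of independent variables. Hoeffding's inequality and a union bound show that w.h.p.
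\[
\max_{n\le N}\Big|\sum_{b=0}^{n-1}\xi_b\Big|\lesssim\sqrt{N/K}\,K^{-3/2}\le CK^{-1/4}\sqrt{\gamma_N}.
\]
If $C_0$ is large, this is $o(\sqrt{\gamma_N})$. Restoring the superscript, we have shown that w.h.p., uniformly in $n\le N$,
\[
\sum_{b=0}^{n-1}(v^0_b-\alpha\zeta_b^0)=o(\sqrt{\gamma_N})+O(\eps_N).
\]

\medskip\noindent Step 4. General curve and density.

By Lemma \ref{lemma:harmonic}(iv) and the first claim of Lemma \ref{lemma:density}, the last estimate also holds for $v_b-\alpha\zeta_b$, with an extra error $O_P(\eps_N)$. Lemma \ref{lemma:harmonic}(i) and the second claim of Lemma \ref{lemma:density} finish the proof.
\end{proof}

We record two consequences. After multiplying $G$ by a constant, Lemmas \ref{lemma:potential} and \ref{lemma:clt}(i) give
\begin{equation}\label{eq:G0}
\log G_b=V_0(u_b)+O_P(\sqrt{\gamma_N}+\eps_N).
\end{equation}
If also $k\le N^{2/5-\delta_0}$, use Lemma \ref{lemma:clt}(ii) and the Skorokhod representation theorem. We have $\max_i|u_i-u_0-i/N|=O_P(N^{-1/2})$, and the law of the increments of $B$ is invariant under rotation by the independent angle $u_0$. So the samples for all $N$ and one copy of $B$ can be realized on a common probability space on which
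\begin{equation}\label{eq:GB}
\log G_b=V_0(u_b)+\sqrt{\gamma_N}\,B(u_b)+o_P(\sqrt{\gamma_N}).
\end{equation}
Here we used that $\eps_N=o(\sqrt{\gamma_N})$ in this range. Both estimates are uniform for $u_b$ in bounded sets. Statements involving $B$ refer to this coupling.

We can now state the main theorem.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{assump:data} and \ref{assump:k}, for every $f\in C(\calM)$ and $T<\infty$,
\begin{equation}\label{eq:main}
\max_{0\le n\sigma^2\le T}\big\|P^n\rho_Xf-\rho_X\mathcal Q_{n\sigma^2}f\big\|_\infty\to0\quad\text{in probability},
\end{equation}
where
\begin{itemize}
\item[(i)] $\mathcal Q_t=Q_t$, if $k/N^{2/7}\to\infty$;
\item[(ii)] $\mathcal Q_t=Q^V_t$ with $V=V_0+\sqrt\gamma B$, if $\gamma_N\to\gamma\in(0,\infty)$;
\item[(iii)] $\mathcal Q_t$ is the identity, if $k/N^{2/7}\to0$. Under \eqref{eq:range}, one may here let $T$ grow with $\log T=o(\sqrt{\gamma_N})$.
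\end{itemize}
Consequently, \eqref{eq:main} holds with $\mathcal Q_t=Q_t$ for all $f$ and $T$ if and only if $k/N^{2/7}\to\infty$.
\end{theorem}

The strength of the random potential does not depend on the curve or on the density. Since $B(1)\ne0$ almost surely, the critical limit is not reversible.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Convergence in probability can be checked along subsequences. So we may fix a realization on which the errors above tend to zero. Constants may depend on this realization.

\medskip\noindent$\bullet$ Cases (i) and (ii).

Let $V=V_0$ in case (i). By \eqref{eq:G0} or \eqref{eq:GB}, $\log G_i-V(u_i)\to0$ locally uniformly. After adding a constant to $h$, also $h(i)/N-S(u_i)\to0$ locally uniformly.

Let $f$ be in the domain of $\calL_V$. Take a compactly supported $\chi\ge0$ that is a $C^2$ function of $S$ and is positive on $[0,1]$. Since $S(u+1)$ is an affine function of $S(u)$, we can write
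\[
\frac{f\chi}{\sum_m\chi(\cdot+m)}=F\circ S\qquad\text{with }F\in C_c^2(S(\R)).
\]
Then $f=\sum_{m\in\Z}F(S(\cdot+m))$. Define the periodic vector
\[
f_N(i)=\sum_{m\in\Z}F\big(h(i+mN)/N\big).
\]
As $h$ is monotone, only boundedly many terms are nonzero, and $\|f_N-\rho_Xf\|_\infty\to0$.

Expand $F$ to second order. The first-order term vanishes because $Ph=h$. By \eqref{eq:hvar} and $\sigma^2=k^2/(24N^2)$,
\[
\sigma^{-2}(P-I)F(h/N)(i)=G_i^2F''(h(i)/N)+o(1),
\]
uniformly in $i$. Thus $\|\sigma^{-2}(P-I)f_N-\rho_X\calL_Vf\|_\infty\to0$, and Lemma \ref{lemma:trotter} gives \eqref{eq:main}.

\medskip\noindent$\bullet$ Case (iii).

Call $\phi:\Z\to[0,1]$ a \emph{$\delta$-barrier} in an interval if $P\phi\le\phi+\delta$, and $\phi$ equals $0$ on one side of the interval and $1$ on the other. A walk started on the first side is on the second at step $n$ with probability at most $n\delta$.

It suffices to show that, for each fixed $\eta>0$, w.h.p.\ every interval of $\eta N$ indices contains barriers in both directions with $\delta T/\sigma^2\to0$. The walk then moves at most $2\eta N$ indices with probability $1-o(1)$, uniformly in its starting point and in $n\le T/\sigma^2$. Uniform continuity of $f$ gives \eqref{eq:main}. Passing to subsequences, we distinguish three ranges of $k$.

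\smallskip
a) Suppose \eqref{eq:range} holds. By \eqref{eq:GB}, $\log G_i=\sqrt{\gamma_N}(B(u_i)+o(1))$. Brownian motion is nowhere monotone, so any open arc contains $w<w'$ with $\Delta:=B(w')-B(w)>0$. Choose disjoint closed subarcs around $w$ and $w'$ on which $B$ oscillates by less than $\Delta/8$. Let $I$ and $I'$ be their sets of indices.

Let $F$ be the convex $C^1$ function that vanishes to the left of $h(I)$, with $F''=1$ on the convex hull of $h(I)$ and $F''=0$ elsewhere. By \eqref{eq:h} and \eqref{eq:hvar},
\[
(P-I)F(h)\le CK^2\max_IG^2\quad\text{everywhere},\qquad
F(h)\ge F_*:=cN^2\min_IG\,\min_{I'}G\quad\text{to the right of }I'.
\]
So for large $N$, $\min\{F(h)/F_*,1\}$ is a barrier with $\delta=\sigma^2e^{-\Delta\sqrt{\gamma_N}/4}$. The other direction is symmetric, and finitely many arcs suffice for a given $\eta$. This also proves the claim about growing $T$.

\smallskip
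b) Suppose $c_0\log N\le k<\log^{C_0}N$, where $c_0=1/(4\log3)$. Take any prescribed stretch of $N'=k^8$ consecutive spacings $E_i$. Close it up to a flat model with $N'$ samples and the same $k$.

Part a) applies to this model, and $\gamma_{N'}\asymp k^{9/2}$. So w.h.p.\ its middle third contains barriers in both directions with $\delta\le e^{-k^2}=o(N^{-2})$. The barrier inequality is trivial at distance more than $K$ from the middle third. So these are also barriers for the flat model with $N$ samples.

By the binomial description in the proof of Lemma \ref{lemma:density}, $\E|\zeta_a-\zeta_a^0|\le CK^2/N$. Hence w.h.p.\ $\zeta=\zeta^0$ on the stretch, and we have barriers for $P$. Finitely many stretches suffice for a given $\eta$.

\smallskip
c) Suppose $k<c_0\log N$. The event $E_i>2\sum_{0<|i'-i|\le k}E_{i'}$ has probability $3^{-2k}\ge N^{-1/2}$. These events are independent for indices spaced $2k+1$ apart. So w.h.p.\ one occurs in the middle of every interval of $\eta N$ indices.

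On this event all neighbors of $i-1$ lie on its left and all neighbors of $i$ on its right. By monotonicity of $a(\cdot)$, no edge crosses the gap. The indicators of the two half-lines are $0$-barriers.

\medskip\noindent$\bullet$ Necessity.

If $k/N^{2/7}\not\to\infty$, then (ii) or (iii) holds along a subsequence. In (iii) the limit is not $Q_t$. In (ii), the invariant density $\varpi_V$ is almost surely nowhere differentiable by \eqref{eq:varpi}, while $\varpi_{V_0}$ is $C^2$. So the two semigroups differ.
\end{proof}

\section{Theoretical extensions}

\subsection{Stationary distribution}

Under \eqref{eq:range}, w.h.p.\ each sample has both adjacent samples among its neighbors. The graph is then strongly connected and $P$ has a unique stationary distribution $\pi$. The density estimator of \cite{HSJ} is proportional to $\pi_i^{1/3}$.

\begin{theorem}\label{thm:stationary}
Under Assumptions \ref{assump:data} and \ref{assump:k}, suppose \eqref{eq:range} holds.
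\begin{itemize}
\item[(i)] If $k/N^{2/7}\to\infty$, then
\[
\mathrm{Err}:=\max_i\Big|N\pi_i-\frac{p(x_i)^3}{\int_\calM p^4}\Big|=O_P\Big(\frac{\sqrt N}{k^{7/4}}+\frac{\log^2N}{\sqrt k}+\frac kN\Big).
\]
If also $k\le N^{2/5-\delta_0}$, then $\mathrm{Err}/\sqrt{\gamma_N}$ converges in law to an almost surely positive random variable.
\item[(ii)] If $\gamma_N\to\gamma\in(0,\infty)$, then $\max_i|N\pi_i-\varpi_V(u_i)|\to0$ in probability, where $V=V_0+\sqrt\gamma B$.
\item[(iii)] If $k/N^{2/7}\to0$, then $\sum_i\pi_i\delta_{x_i}$ converges weakly, in probability, to $\delta_{\Gamma(u^*)}$. Here $u^*$ is the unique maximizer mod $1$ of $\max_{[u,u+1]}B-B(u)$. The point $\Gamma(u^*)$ has density $p$.
\end{itemize}
\end{theorem}

Part (iii) shows that, in this range, no other choice of time step can restore \eqref{eq:goal}. Convergence to $Q_t$ on any time scale would force $\pi$ to converge to the invariant measure of $Q_t$.

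\begin{proof}[Proof of Theorem \ref{thm:stationary}]
We work on $\calE$ and extend $\pi$ periodically to $\Z$.

\medskip\noindent Step 1. An identity for local averages.

The flows $\pi_iP_{ii'}$ and $\pi_iP_{ii'}h(i')$ are divergence free, because $\pi P=\pi$ and $Ph=h$. Their net values $c_1$ and $c_2$ across the cut between $b$ and $b+1$ therefore do not depend on $b$. Hence
\[
\Omega(b):=\sum_i\pi_i\omega_b(i)=c_2-c_1h(b),\qquad
\omega_b(i):=\sum_{i'\text{ across the cut from }i}P_{ii'}|h(i')-h(b)| .
\]
Let $\lambda=G_{b+N}/G_b$. Then $\Omega(b+N)=\lambda\Omega(b)$, that is,
\[
(\lambda-1)\Omega(b)=-c_1\big(h(b+N)-h(b)\big).
\]
If $\lambda=1$, then $c_1=0$, and both $\Omega(b)$ and $h(b+N)-h(b)$ are constant. In either case,
\begin{equation}\label{eq:Omega}
\frac{\Omega(b)}{G_b}\ \text{ is proportional to }\ M_b:=\frac{h(b+N)-h(b)}{NG_b}=\frac1{NG_b}\sum_{a=a(b)}^{a(b)+N-1}G_a .
\end{equation}
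The weight $\omega_b(i)$ is nonnegative and vanishes for $|i-b|>K$. By \eqref{eq:h},
\begin{equation}\label{eq:omega}
\frac{\omega_b(i)}{G_b}=\frac{(K/2-|i-b|)_+^2}{2K}+O(\eps_NK).
\end{equation}

\medskip\noindent Step 2. Local constancy of $\pi$.

Adding a self-loop at each sample does not change $\pi$, so $\pi_b=\sum_i\pi_iU(b-i-s_i)$. Put $\tilde\pi_b=\sum_iR(b-i,s_i)\pi_i$, which is $O(\eps_N\|\pi\|_\infty)$. Let
\[
w_b=\sum_i\pi_i\nabla_b\big(\Phi(b-i-s_i)-\Phi(b-i)\big)=\nabla\tilde\pi_b+(s_b\pi_b+s_{b+1}\pi_{b+1})/\nu .
\]
Then $(I-U)(\nabla\pi-w)=0$. By the maximum principle, the periodic sequence $\nabla\pi-w$ is constant. Averaging over a period shows that the constant is $O(\eps_N\|\pi\|_\infty/K)$. So $\nabla(\pi-\tilde\pi)$ obeys the same bound, and
\[
|\pi_i-\pi_b|\le C\eps_N\|\pi\|_\infty\qquad\text{for }|i-b|\le K .
\]
With \eqref{eq:Omega} and \eqref{eq:omega}, this gives $\pi_b=c_NM_b+O(\eps_N\|\pi\|_\infty)$ for some $c_N>0$.

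\medskip\noindent Step 3. Proof of (i) and (ii).

Here $M_b$ is bounded above and below in probability, uniformly in $b$. Therefore
\[
N\pi_b=\frac{M_b}{N^{-1}\sum_{i=1}^NM_i}+O_P(\eps_N).
\]
Inserting \eqref{eq:G0} gives the bound in (i), and inserting \eqref{eq:GB} gives (ii).

For the last claim of (i), \eqref{eq:GB} gives $N\pi_b=\varpi_{V_0+\sqrt{\gamma_N}B}(u_b)+o_P(\sqrt{\gamma_N})$. So $\mathrm{Err}/\sqrt{\gamma_N}$ tends to the $\infty$-norm of the derivative of $\varpi_{V_0+zB}$ at $z=0$. By \eqref{eq:varpi}, this derivative is $\varpi_{V_0}$ times the sum of $-B$ and a $C^1$ function. It is almost surely not identically zero.

\medskip\noindent Step 4. Proof of (iii).

Let $M(u)=\max_{[u,u+1]}B-B(u)$. By \eqref{eq:GB} and uniform continuity of $B$, $\log M_b=\sqrt{\gamma_N}(M(u_b)+o_P(1))$ uniformly in $b$. Sum \eqref{eq:Omega} over $b$ and use \eqref{eq:omega}. For any set $I$ of indices with $K$-neighborhood $I^+$, we get
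\[
\pi(I)\le C\sum_{b\in I^+}M_b\Big/\sum_{b=1}^NM_b .
\]
So $\pi$ concentrates on the maximizers of $M$.

Since $B$ is not monotone, the maximum of $B(u+w)-B(u)$ over $u\in\R/\Z$ and $0\le w\le1$ is not attained at $w=0$ or $w=1$. For $0<w<1$, distinct pairs $(u,w)$ describe distinct arcs, and the difference of their increments has positive variance. Lemma \ref{lemma:argmax} shows that the maximizer is almost surely unique. The law of $u^*$ is rotation invariant, hence uniform.
\end{proof}

\subsection{Bounded test functions and the spectrum}

As in \cite{CW}, continuity of the test function is not needed at positive times. Here the reason is a smoothing estimate for $P^n$ itself, which also gives spectral convergence.

\begin{theorem}\label{thm:rough}
Consider case (i) of Theorem \ref{thm:main} with $V=V_0$, or case (ii).
\begin{itemize}
\item[(i)] For every bounded measurable $f$ and $0<t_0<T$, the convergence \eqref{eq:main} holds with the maximum taken over $t_0\le n\sigma^2\le T$.
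\item[(ii)] The counting measure of the eigenvalues of $(I-P)/\sigma^2$, with algebraic multiplicity, converges vaguely on $\mathbb C$ to that of $-\calL_V$, in probability.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:rough}]
Fix a realization as in the proof of Theorem \ref{thm:main}. We claim that for periodic vectors with $\|\phi\|_\infty\le1$, for $n\sigma^2\ge t_0$, and for $0\le i'-i\le\eta N$ with $\eta<1$ fixed,
\begin{equation}\label{eq:smooth}
|P^n\phi(i)-P^n\phi(i')|\le C\sqrt\eta+C\eta/t_0+o(1),
\end{equation}
uniformly in $\phi,n,i,i'$.

First suppose $i'-i\le2K$. Each row of $P-U$ has $\ell^1$-norm $O(\eps_N)$. The $m$-fold convolution of $U$ is unimodal with maximum $O(1/(K\sqrt m))$. So for any $n\ge m$, the left side of \eqref{eq:smooth} is at most $C(m\eps_N+m^{-1/2})$. This is $o(1)$ if $m\to\infty$ slowly.

In general, run independent walks $Z,Z'$ from $i,i'$. Stop at the first time $\tau$ when
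\[
Z'-Z\le2K,\qquad\text{or}\qquad Z'-Z\ge\sqrt\eta N,\qquad\text{or}\qquad |Z-i|\ge N .
\]
Up to $\tau$ we have $G\asymp1$, and $h(Z')-h(Z)$ is a nonnegative martingale with conditional variances $\asymp K^2$. Optional stopping gives $\E\tau\le C\eta N^2/K^2$, and shows that the second alternative has probability at most $C\sqrt\eta$. The martingale $h(Z)$ shows that the third has probability at most $CK^2\E\tau/N^2\le C\eta$. Also $\Pr(\tau>n/2)\le C\eta/t_0$. On the remaining event, apply the previous paragraph to $P^{n-\tau}\phi$. This proves \eqref{eq:smooth}.

\smallskip
(i) Let $\phi$ be a measurable function with $|\phi|\le1$. The matrix $P$ contracts $L^1(\pi)$, and $N\pi_i\asymp1$ by Theorem \ref{thm:stationary}. Average \eqref{eq:smooth} over $i'$ and use the law of large numbers. For $n\sigma^2\ge t_0$ we get
\[
\|P^n\rho_X\phi\|_\infty\le C\|\phi\|_{L^1}/\eta+C\sqrt\eta+C\eta/t_0+o_P(1).
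\]
By Theorem \ref{thm:main}, $Q^V_t\phi$ obeys the same bound for continuous $\phi$ and $t\ge t_0$. It then does so for measurable $\phi$, by approximation in $L^1(du+Q_t^V(x,du))$ for each $x$. Now write $f$ as a continuous function plus a bounded function of small $L^1$-norm, and apply Theorem \ref{thm:main} to the continuous part.

\smallskip
(ii) Let $\mathcal I$ be piecewise linear interpolation from the samples, and define on $C(\calM)$
\[
T_N=\mathcal I\big(I+(I-P)/\sigma^2\big)^{-1}\rho_X=\sum_{n\ge0}\frac{\sigma^2}{(1+\sigma^2)^{n+1}}\,\mathcal IP^n\rho_X .
\]
Since $\rho_X\mathcal I$ is the identity, $T_N$ and the matrix resolvent have the same nonzero eigenvalues and multiplicities. By Theorem \ref{thm:main}, $T_N\to(I-\calL_V)^{-1}$ pointwise.

The terms with $n\sigma^2<t_0$ have total norm at most $t_0+\sigma^2$, and the others obey \eqref{eq:smooth}. Each $T_N$ has finite rank. So the images of the unit ball under all the $T_N$ form a bounded equicontinuous set. Lemma \ref{lemma:anselone} gives the claim.
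\end{proof}

\appendix

\section{Supporting lemmas}

We state the published results used above.

\begin{lemma}[Poisson isometry, see \cite{Last}]\label{lemma:isometry}
Let $X$ be a unit Poisson process on $\R$. Let $f(y;X)$ be bounded and measurable, and zero for $y$ outside a bounded interval. Put $D_zf(y)=f(y;X\cup\{z\})-f(y;X)$. Then
\[
\E\Big(\sum_{y\in X}f(y;X\setminus\{y\})-\int f(y;X)\,dy\Big)^2=\E\int f(y;X)^2\,dy+\E\iint D_zf(y)\,D_yf(z)\,dy\,dz .
\]
\end{lemma}

\begin{lemma}[{\cite[Theorem 2]{Janson}}]\label{lemma:janson}
Consider a sequence of sums, each of $n$ random variables bounded by $A$, with a dependency graph of maximal degree at most $M\ge1$ and total variance $s^2$. If $(n/M)^{1/m}MA/s\to0$ for some fixed integer $m\ge3$, then the standardized sums converge in law to a standard normal variable.
\end{lemma}

\begin{lemma}[{\cite[Chapter 1, Theorem 6.5]{EK}}]\label{lemma:trotter}
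Let $\mathcal A$ generate a Feller semigroup on $C(\calM)$, let $P=P_N$ be stochastic matrices, and let $\sigma\to0$. Suppose that for every $f$ in the domain of $\mathcal A$ there are vectors $f_N$ with $\|f_N-\rho_Xf\|_\infty\to0$ and $\|\sigma^{-2}(P-I)f_N-\rho_X\mathcal Af\|_\infty\to0$. Then $\|P^{\lfloor t/\sigma^2\rfloor}\rho_Xf-\rho_Xe^{t\mathcal A}f\|_\infty\to0$ for every $f\in C(\calM)$, uniformly for bounded $t$.
\end{lemma}

\begin{lemma}[{\cite[Lemma 2.6]{KP}}]\label{lemma:argmax}
Let $Z$ be a Gaussian process with continuous paths on a $\sigma$-compact metric space, with $\Var(Z(s)-Z(t))>0$ for $s\ne t$. Then almost surely $Z$ attains its supremum at no more than one point.
\end{lemma}

\begin{lemma}[{\cite[Chapter 4]{Anselone}}]\label{lemma:anselone}
Let $T_N\to T$ pointwise on a complex Banach space, and suppose that $\{T_Nf:N\ge1,\ \|f\|\le1\}$ is relatively compact. Then a closed set disjoint from the spectrum of $T$ is eventually disjoint from that of $T_N$. Every small disc around a nonzero eigenvalue of $T$ eventually contains the same number of eigenvalues of $T_N$ as of $T$, counted with algebraic multiplicity.
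\end{lemma}

\end{document}
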